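# Sample-optimal selling to Lipschitz and subadditive buyers using logarithmic rebates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonczarowski and Weinberg showed that a nearly revenue-optimal mechanism can be learned from polynomially many samples whenever the buyer's valuation is a Lipschitz function of $m$ independent attributes. We identify the polynomial. Up to logarithmic factors, $m^2/\varepsilon^2$ samples are necessary and sufficient for every additive error $\varepsilon$ below a constant multiple of $\sqrt m$. The benchmark is the best of all randomized mechanisms, and the learned mechanism is exactly truthful. We also obtain the tight rate $Lm^2/\varepsilon^2$ for subadditive and for fractionally subadditive buyers with $m$ independent items and $L$ possible attributes per item. For an additive buyer, our bound improves the previous $\tilde O(m^4/\varepsilon^4)$. The algorithm takes an empirically optimal menu, caps its prices, and pays a small rebate that is logarithmic in the distance of each price from a fixed anchor.

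## 1 Introduction

Selling to a buyer with private preferences is a learning problem with an unusually large hypothesis class. The buyer has a type $x\in[0,1]^m$, drawn from an unknown distribution $D$, and values an outcome $o$ at $v(x,o)$. The seller posts a menu $M$ of priced lotteries over outcomes, and the buyer takes the option she likes best. Write $\mathrm{Rev}(M,D)$ for the expected payment and $\mathrm{OPT}(D)$ for its supremum over menus. Given $v$ and $n$ independent samples from $D$, the seller wants a menu that earns at least $\mathrm{OPT}(D)-\varepsilon$ with high probability.

Two things make this difficult. Optimal menus have no known description of bounded size. Payments are also discontinuous, since a tiny change in the type can send the buyer to a much cheaper option. With correlated attributes, exponentially many samples are needed [8]. With independent attributes, polynomially many suffice [9]. We ask how many.

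**Review of related work.** The study of revenue maximization from samples was formalized by Cole and Roughgarden [7]. Guo, Huang and Zhang [10] settled the single-parameter case up to logarithms. Their argument uses monotonicity of revenue in the distribution, which fails for several items [12]. Learning a constant fraction of the optimal revenue is possible for rich valuation classes, including a subadditive buyer [4, 17].

The closest work concerns revenue within $\varepsilon$ of the unrestricted optimum. Gonczarowski and Weinberg [9, Theorem 5] prove a polynomial bound for one buyer with an arbitrary Lipschitz valuation, without optimizing the polynomial. Guo, Huang, Tang and Zhang [11] give explicit bounds by discretizing the attributes and learning the result in total variation. For an additive buyer they state $\tilde O(m^4/\varepsilon^4)$. If each attribute takes $L$ values and valuations lie in $[0,m]$, their general theorem gives $\tilde O(Lm^3/\varepsilon^2)$. Teng and Wang [19] obtain the tight rate $\tilde\Theta(m/\varepsilon^2)$ for a unit-demand buyer when the benchmark is restricted to item pricings. We know of no matching bounds against the unrestricted optimum in the models studied here.

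Several of our ingredients have precedents. Proportional discounts are the standard way to make a menu robust to changes in the type; the idea is attributed to Nisan [2] and also appears in [15]. Chawla, Teng and Tzamos [6] scale prices at random and express the average payment as a difference of utilities. In robust estimation, Catoni and Giulini [5] integrate out multiplicative noise in closed form, and Holland [13] uses the Lipschitz continuity of such an average to obtain uniform bounds. Our Lemma 6 follows the entropy argument of [14], and our sum over scales is a form of chaining.

**Our contributions.** Let valuations lie in $[0,B]$, with $B\le m$. Suppose they are $L$-Lipschitz in each attribute, and that no single attribute changes them by more than one.

- We give a learner that needs $\tilde O\big(Lm^{3/2}\min\{B,\sqrt m\}/\varepsilon^2\big)$ samples (Theorem 8). It requires no convexity or monotonicity of the valuation.
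- We prove a lower bound that matches in all of $L$, $m$, $B$ and $\varepsilon$, up to logarithms (Theorem 11). The model of [9] is the case $L=1$, $B=m$.
- We show that the rate $Lm^2/\varepsilon^2$ is tight already for fractionally subadditive valuations over independent items (Theorem 12).

As in [9, 11], these results concern samples and make no claim about running time.

**Content overview.** Section 2 describes the algorithm and section 3 analyzes it. Section 4 contains the lower bounds, and section 5 lists what remains open. Proofs are collected in Appendix A.

## 2 Overview of proposed algorithm

Let $\hat D=\hat D_1\times\cdots\times\hat D_m$ be the product of the empirical marginals. We start from a nearly optimal menu for $\hat D$ and change only its prices. For this discussion, take $L=1$ and $B=m$.

**Price ceiling.** Payments can be as large as $m$. However, a nearly optimal menu rarely collects more than $R+G$, where $R$ is the optimal revenue and $G$ is roughly $\sqrt m$. We therefore clip all prices to $[0,R+G]$. Put $A=R+2G$, and call $A-p$ the *shortfall* of a price $p$. The shortfall is always at least $G$, and its mean is of order $G$.

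**Logarithmic rebate.** On an option with list price $p$, we refund $t\chi(p)$, where
$$\chi(p)=\log\frac{A}{A-p}.\tag{1}$$
This costs $O(t\log m)$. Near the ceiling, where most sales take place, the slope of the refund is about $t/\sqrt m$. A proportional discount of similar cost would have slope only $t/m$. The steeper slope does more to keep buyers from moving to cheaper options.

**Rebate smoothing.** Let $u_t(x)$ be the buyer's utility at rebate level $t$, and let $p_t(x)$ be the list price of her choice. Multiply the level by a noise variable $\xi$, uniform on $[0,1]$, and take the geometric mean of the resulting shortfall. The envelope identity $\partial_tu_t=\chi(p_t)$ gives this mean in closed form:
$$F_t(x):=A\exp\Big(-\frac{u_t(x)-u_0(x)}{t}\Big)=\exp\mathbb E_\xi\log\big(A-p_{\xi t}(x)\big).\tag{2}$$
Utilities are Lipschitz, so $\log F_t$ is Lipschitz with constant $2/t$. Moreover, no rebate can improve much on a nearly optimal menu, so the mean of $F_t-F_{2t}$ is about $t$. The sampling error turns out to depend on the product of slope and mean, which does not depend on $t$. The noise appears only in the analysis.

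**Proposed learning algorithm.** For general parameters, write $\sigma=\min\{B,\sqrt m\}$.

> **Algorithm 1.** Empirical optimization with a logarithmic rebate
>
> **inputs:** $n$ samples, accuracy $0<\varepsilon\le\sigma$
>
> 1. Let $\eta\in(0,B)$ solve $8\eta\log(8B/\eta)=\varepsilon$. Set $\ell=\log(8B/\eta)$ and $G=\min\{B,6\sqrt{2m\ell}\}$.
> 2. Set $R=\mathrm{OPT}(\hat D)$, and choose a menu that earns at least $R-\eta$ under $\hat D$.
> 3. Clip every price to $[0,R+G]$.
> 4. Set $A=R+2G$, and replace every price $p$ by $p-\eta\chi(p)$.
>
> **return:** the resulting menu

For $L=1$ and $B=m$, the output loses $\tilde O(m/\sqrt n)$ in revenue once $n$ exceeds $m$ by a polylogarithmic factor.

## 3 Theoretical analysis

**Sketch of the argument.** The proof has three parts.

1. Write the smoothed shortfall as a sum of nonnegative increments, each with a controlled slope and mean.
2. Bound the sampling error of a function of one attribute in terms of its slope and its absolute mean.
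3. Move continuously between $D$ and $\hat D$, adding up the one-dimensional errors along the way.

**Notation.** We extend $v(x,\cdot)$ to lotteries by taking expectations. A *menu* is a finite set of pairs $(o,p)$, each a lottery and a real price, such that every type has an option with $v(x,o)-p\ge0$. The buyer maximizes $v(x,o)-p$ and breaks ties toward the higher price. Every menu is a truthful and individually rational mechanism. Conversely, no such mechanism earns more than the supremum $\mathrm{OPT}$ over menus (Appendix A.1).

For a measure $P$ we write $Pf=\int f\,dP$. Logarithms are natural, and $c,C$ are positive absolute constants. The quantities $\eta,\ell,G$ are always those of Algorithm 1. They satisfy
$$2\le\ell\le2\log(64B/\varepsilon),\qquad 8\ell\eta=\varepsilon\le\sigma\le G\le9\sigma\sqrt\ell.\tag{3}$$

**Assumptions with examples.** The outcome set is arbitrary, and the seller knows $v$.

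- **A0.** $D=D_1\times\cdots\times D_m$ is a product distribution on $[0,1]^m$.
- **A1.** $0\le v(x,o)\le B$, where $0<B\le m$.
- **A2.** Replacing $x_j$ by $x_j'$ changes $v(x,o)$ by at most $\min\{L|x_j-x_j'|,1\}$, where $L\ge1$.

*Example 1 (Lipschitz valuations).* After rescaling, the single-buyer model of [9] is the case $L=1$, $B=m$. It contains the additive buyer, for whom $v(x,S)=\sum_{j\in S}x_j$. It also contains additive buyers with feasibility constraints, and many buyers with complementarities.

*Example 2 (Subadditive valuations over independent items).* In the model of Rubinstein and Weinberg [18], outcomes are bundles $S\subseteq[m]$. The value $v(x,S)$ depends only on $(x_j)_{j\in S}$, vanishes at $S=\emptyset$, and is monotone and subadditive in $S$. It is *fractionally subadditive* (XOS) if each $v(x,\cdot)$ is a maximum of nonnegative additive functions.

Suppose that each item alone is worth at most one, and has a known set of at most $L$ possible attributes. Then $v(x,S)-v(x,S\setminus\{j\})\in[0,1]$, and the second term does not depend on $x_j$. So one attribute changes the value by at most one. Place the attributes at multiples of $1/L$ and extend $v$ to the cube as in Appendix A.1. Then A1 and A2 hold with $B=m$.

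**Analysis of Algorithm 1 with discussion.** We first justify the ceiling. This does not require an outcome that excludes the buyer.

**Lemma 3 (Price ceiling).** *Let $P$ be a product distribution and $R=\mathrm{OPT}(P)$. If a menu earns at least $R-\eta$ under $P$, then clipping its prices to $[0,R+G]$ gives a menu that earns at least $R-2\eta$.*

Call a menu *prepared for $P$* if its prices lie in $[0,R+G]$ and it earns at least $R-2\eta$ under $P$. For such a menu, define $\chi$ and $F_t$ by (1) and (2), with $A=R+2G$.

**Lemma 4 (Smoothed shortfall).** *For a menu prepared for $P$, the following hold.*

1. *$A-p_t\le F_t\le A-p_0$, and $F_t$ is nonincreasing in $t$.*
2. *$\log F_t$ is $(2L/t)$-Lipschitz in each attribute.*
3. *$PF_t\le3G$, and $P(F_t-F_{2t})\le3\ell t$ for every $t\ge\eta$.*

The next lemma is the only place where the randomness of the sample enters. Its event does not depend on the menu. Put $\lambda=\log\big(8m(2n+1)^2/\delta\big)$.

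**Lemma 5 (Accuracy in one attribute).** *With probability at least $1-\delta$, for every $j$, every $\Lambda$, and every $\Lambda$-Lipschitz $f:[0,1]\to\mathbb R$ that vanishes somewhere,*
$$|(\hat D_j-D_j)f|\le\sqrt{\frac{8\lambda\Lambda}{n}\,(D_j+\hat D_j)|f|}.$$

We will apply this to the conditional means of an increment. A nonnegative function with a small mean cannot depend strongly on many attributes at once, in the following sense.

**Lemma 6 (Spread of conditional means).** *Let $X$ have independent coordinates and let $0\le g\le3B$. Suppose $y:=\mathbb Eg(X)\le\kappa$, where $\kappa\ge\eta$. Then $\bar g_j=\mathbb E[g(X)\mid X_j]$ satisfies*
$$\sum_j\mathbb E|\bar g_j-y|\le\kappa\sqrt{2m\ell},\qquad\sum_j\mathbb E(\bar g_j-2\kappa)_+\le\kappa\ell.$$

We use the first bound where the conditional shortfall is of order $G$. The second handles rare attribute values at which the shortfall, and with it the slope, is much larger. Together they let us carry a menu from one distribution to the other.

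**Lemma 7 (Transfer).** *Suppose that the event of Lemma 5 holds and that $n\ge C\lambda\ell^2L\sigma m^{3/2}/\eta^2$. Let $(P,Q)$ be either $(D,\hat D)$ or $(\hat D,D)$. Every menu prepared for $P$, after the rebate at level $\eta$, earns at least $\mathrm{OPT}(P)-4\ell\eta$ under $Q$.*

**Theorem 8 (Revenue guarantee).** *Assume A0–A2, and let $0<\varepsilon\le\sigma$ and $0<\delta<1$. If*
$$n\ge C\,\frac{Lm^{3/2}\min\{B,\sqrt m\}}{\varepsilon^2}\,\log^4\Big(\frac{2B}{\varepsilon}\Big)\log\Big(\frac{2Lm}{\varepsilon\delta}\Big),$$
*then with probability at least $1-\delta$, the output of Algorithm 1 earns at least $\mathrm{OPT}(D)-\varepsilon$.*

*Remark 9 (Comparison with learning the distribution).* For an additive buyer, Theorem 8 gives $\tilde O(m^2/\varepsilon^2)$ in place of the $\tilde O(m^4/\varepsilon^4)$ of [11]. For Example 2, it gives $\tilde O(Lm^2/\varepsilon^2)$ in place of $\tilde O(Lm^3/\varepsilon^2)$. The latter is the cost of learning $D$ to total variation distance $\varepsilon/m$. Learning to sell therefore takes fewer samples than that, by a factor of about $m$.

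## 4 Lower bound analysis

**Hard instances.** We arrange the types in pairs, each with a high member and a low member. Outcomes are tailored to pairs, so the seller can charge different prices to different pairs. The high member values every outcome twice as much as the low member, so each pair poses an ordinary pricing problem. The two members differ in every attribute. Which of them is more likely thus depends on all $m$ marginals.

Fix an integer $K\ge1$. Let $\Omega=([K]\times\{\pm1\})^m$, and write $x_j=(k_j,s_j)$. The partner $\bar x$ of $x$ is obtained by reversing every sign. With $d_H$ denoting Hamming distance, put
$$\Sigma(x)=\sum_js_j,\qquad w(x)=\min\{|\Sigma(x)|,\sqrt m\},\qquad d(x,x')=\min\{d_H(x,x'),d_H(\bar x,x')\}.$$
For $z\in\mathbb R$ and $d\ge0$, define
$$h(z,d)=\big(1+\mathbf 1\{z>0\}\big)\big(\min\{|z|,\sqrt m\}-5d\big)_+.$$
This function is $2$-Lipschitz in $z$. It is nonincreasing and $10$-Lipschitz in $d$.

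**Lemma 10 (Paired types).** *Suppose that $v(x,o)=\tau(o)+a\,b(x,o)$ on $\Omega$, where $a>0$ and $\tau(o)\le\tau_0$, and that the following hold.*

- **B1.** *If $\Sigma(x)\ge0$, then every outcome satisfies $0\le b(\bar x,o)\le w(x)$ and $b(x,o)=2b(\bar x,o)$.*
- **B2.** *Some outcome $o_0$ is worth $\tau_0$ to every type, with $\tau=\tau_0$ and $b=0$. For each $x'\in\Omega$, some outcome $o_{x'}$ has $\tau=\tau_0$ and $b(x,o_{x'})=h(\Sigma(x),d(x,x'))$.*

*If $\varepsilon\le2^{-12}a\sqrt m$ and $n\le2^{-36}Ka^2m^2/\varepsilon^2$, then for every learner there is a product distribution on $\Omega$ under which it loses more than $\varepsilon$ with probability greater than $10^{-3}$.*

**Consequences.** Choosing $K$ and $a$ to fit A1 and A2 gives a bound that matches Theorem 8.

**Theorem 11 (Lipschitz valuations).** *For all $m\ge1$, $L\ge1$ and $0<B\le m$, there is a valuation satisfying A1 and A2 with the following property. For every $\varepsilon\le c\sigma$, any learner with error $\varepsilon$ and failure probability at most $10^{-3}$ on all product distributions needs*
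$$n\ge c\,\frac{Lm^{3/2}\min\{B,\sqrt m\}}{\varepsilon^2}.$$

The construction can also be realized with bundles of items.

**Theorem 12 (Subadditive and XOS valuations).** *In the setting of Example 2, let $L\ge2$, $m\ge C\log L$, $\varepsilon\le c\sqrt m/\log^{3/2}L$ and $\delta=10^{-3}$. Then $\tilde O(Lm^2/\varepsilon^2)$ samples suffice for every subadditive valuation, and $cLm^2/(\varepsilon^2\log^4L)$ samples are necessary for some XOS valuation.*

*Remark 13 (Larger errors).* The restriction to errors below about $\sqrt m$ reflects a real change in behavior. Suppose that some outcome has value zero for all types, as in both lower bounds. Then the classical entry fee argument [1] works with one sample $X'$.

Choose finitely many outcomes whose maximum value $V(x)$ is within one of $\sup_ov(x,o)$ for all $x$. Put $z=\sqrt{(m/2)\log(2m/\delta)}$. Offer each of these outcomes at price $(V(X')-2z)_+$, and the zero outcome for free. By McDiarmid's inequality, $|V(X')-DV|\le z$ with probability at least $1-\delta$. In that case the buyer pays with probability at least $1-1/m$, so the revenue is at least $\mathrm{OPT}(D)-3z-2$.

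For $L=1$ and $B=m$, the sample complexity thus falls from $\Omega(m)$ at $\varepsilon=c\sqrt m$ to one at $\varepsilon=C\sqrt{m\log(2m)}$.

## 5 Conclusion

We have determined, up to logarithms, the sample complexity of selling to one Lipschitz, subadditive or XOS buyer with independent attributes. The upper bound uses no description of optimal menus. It uses only the fact that a rebate cannot improve them.

Our lower bounds do not apply to additive buyers, so for them $m^2/\varepsilon^2$ is only an upper bound. We have not tried to optimize the logarithms. The tight rate for several bidders is also left open, because a rebate to one bidder changes what the others can be offered.

## A Technical appendix

### A.1 Preliminaries

**Standard inequalities.** We use four groups of known facts.

*McDiarmid's inequality* [16]. Suppose that changing one coordinate changes $f$ by at most $\gamma$. Under a product distribution, each of the events $f-\mathbb Ef\ge z$ and $f-\mathbb Ef\le-z$ has probability at most $\exp(-2z^2/(m\gamma^2))$.

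*Relative deviations* (Vapnik and Chervonenkis; see [3, Theorem 5.1]). Suppose that a class of sets has at most $N$ traces on any $2n$ points. With probability at least $1-\delta'$, all its members satisfy
$$P(I)-\hat P(I)\le2\sqrt{P(I)\log(4N/\delta')/n}.$$
The same holds with $P$ and the empirical measure $\hat P$ exchanged. For intervals, $N\le(2n+1)^2$.

*Banach's indicatrix theorem.* If $f$ is $\Lambda$-Lipschitz on $[0,1]$, then $\int\#f^{-1}(z)\,dz=\int_0^1|f'|\le\Lambda$.

*Relative entropy.* We have $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)\le2\chi^2(P\|Q)$. If $Q$ is a product, then $\sum_j\mathrm{KL}(P_j\|Q_j)\le\mathrm{KL}(P\|Q)$, with equality when $P$ is a product too. If $Y$ has law $P_\theta$ given $\theta$, then $I(\theta;Y)\le\mathbb E\,\mathrm{KL}(P_\theta\|Q)$ for every $Q$.

**Extending valuations.** A2 says that $v(\cdot,o)$ is $1$-Lipschitz for the metric $\rho(x,x')=\sum_j\min\{L|x_j-x_j'|,1\}$. Such a function on a finite grid extends to the cube as $\min_{x'}\{v(x',o)+\rho(x,x')\}$, where $x'$ ranges over the grid. We clip the extension at its maximum on the grid, which preserves A1 and keeps constant functions constant.

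**Finite menus suffice.** Take any measurable, truthful and individually rational mechanism. Any two of its prices differ by at most $B$; let $p_*$ be their infimum. Fix $\gamma\in(0,1)$. By the Arzelà–Ascoli theorem, a finite set of its options approximates every option to within $\gamma^2$, both in price and uniformly in value.

Offer this finite set at prices $p-\gamma(p-p_*)-2\gamma^2$. Every type has an option of nonnegative utility. Suppose that a type who originally paid $p$ now chooses list price $p'$. Comparing her choice with the approximation of her old option, and using truthfulness, gives $\gamma p'\ge\gamma(p-\gamma^2)-2\gamma^2$. Hence $p'\ge p-3\gamma$, and the loss in revenue vanishes as $\gamma\to0$.

**Rebates.** For a menu $M$, any function $\chi\ge0$ of the price, and $t\ge0$, let
$$u_t(x)=\max_{(o,p)\in M}\{v(x,o)-p+t\chi(p)\}.$$
Lowering prices keeps a menu valid. The function $u_t$ is convex in $t$ and satisfies A2 in $x$. Evaluating each maximum at a maximizer of the other gives
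$$t\chi(p_0(x))\le u_t(x)-u_0(x)\le t\chi(p_t(x)).\tag{4}$$

### A.2 Proofs of results in the main text

**Proof of Lemma 3.** First raise all negative prices to zero. The menu stays valid because $v\ge0$. No payment decreases, since a type who paid a nonnegative price still finds her option optimal. Let $p_0$ be the payment in this menu, so that $0\le p_0\le B$.

Now lower every price above $R+G$ to $R+G$. Each type then pays at least $\min\{p_0,R+G\}$, because the options cheaper than this are unchanged and her old option is no worse. If $G=B$, nothing is lost. Otherwise $G=6z$ with $z=\sqrt{2m\ell}$, and it suffices to prove that $P(p_0>R+6z)\le e^{-\ell}$, since $Be^{-\ell}=\eta/8$.

Apply (4) to the menu before capping, with $\chi(p)=(p-R)_+$ and $t=1/2$. Put $\phi=u_{1/2}-u_0$. One attribute changes $\phi$ by at most two. By McDiarmid's inequality, each tail of $\phi$ at distance $z$ from its mean has probability at most $e^{-\ell}$.

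If $\phi(x)>0$, then (4) gives $p_{1/2}(x)\ge R+2\phi(x)$, so the payment after the rebate is at least $R+\phi(x)$. All rebated prices are nonnegative. If $P\phi\ge2z$, the rebated menu would therefore earn at least $(1-e^{-\ell})(R+z)$. This exceeds $R$, because $Re^{-\ell}\le\eta/8$ and $(1-e^{-\ell})z\ge\sqrt m$. That contradicts $R=\mathrm{OPT}(P)$, so $P\phi<2z$.

Finally, (4) gives $p_0\le R+2\phi$. Hence $P(p_0>R+6z)\le P(\phi>3z)\le e^{-\ell}$. ∎

**Proof of Lemma 4.** Since $Ae^{-\chi(p)}=A-p$, the two inequalities in the first claim are (4). Convexity of $u_t$ makes $(u_t-u_0)/t$ nondecreasing, which gives the monotonicity. The second claim holds because $u_t$ and $u_0$ are $L$-Lipschitz in each attribute.

For the third claim, $PF_t\le A-Pp_0\le2G+2\eta\le3G$. Since $A\le3B$ and $G\ge\eta$, we have
$$0\le\chi\le\log(A/G)\le\ell.\tag{5}$$
The menu rebated at level $2t$ earns at most $R$, so $Pp_{2t}\le R+2t\ell$. Therefore
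$$P(F_t-F_{2t})\le P(p_{2t}-p_0)\le2t\ell+2\eta\le3t\ell.\qquad∎$$

**Proof of Lemma 5.** Apply both relative deviation bounds to each attribute, with $\delta'=\delta/(2m)$. With probability at least $1-\delta$, every $j$ and every interval $I$ satisfy
$$|(\hat D_j-D_j)(I)|^2\le\frac{4\lambda}{n}(D_j+\hat D_j)(I).$$

Put $E_z=\{f>z\}$ for $z>0$, and $E_z=\{f<z\}$ for $z<0$. Then $f=\int\operatorname{sign}(z)\mathbf 1_{E_z}\,dz$ and $|f|=\int\mathbf 1_{E_z}\,dz$. Since $f$ vanishes somewhere, every connected component of $E_z$ has an endpoint in $f^{-1}(z)$. Thus $E_z$ consists of at most $2\#f^{-1}(z)$ intervals. By Cauchy–Schwarz over these intervals,
$$|(\hat D_j-D_j)(E_z)|\le\sqrt{\frac{8\lambda}{n}\,\#f^{-1}(z)\,(D_j+\hat D_j)(E_z)}.$$
Integrate over $z$, apply Cauchy–Schwarz again, and use the indicatrix theorem. ∎

**Proof of Lemma 6.** We may assume $y>0$. The probability measure with density $g/y$ has marginal densities $\bar g_j/y$. Let $K_j$ be the relative entropy of its $j$th marginal with respect to the law of $X_j$. Then $\sum_jK_j\le\log(3B/y)$, and
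$$y\sum_jK_j\le y\log\frac{3B}{\kappa}+y\log\frac{\kappa}{y}\le\kappa\Big(\log\frac{3B}{\eta}+\frac1e\Big)\le\kappa\ell.$$

Pinsker's inequality gives $\mathbb E|\bar g_j-y|\le y\sqrt{2K_j}$. The first claim follows by Cauchy–Schwarz.

For $r\ge0$ we have $(r-2)_+\le r\log r-r+1$, as the right side is nonnegative and lies above its tangent at $r=e$. Hence $\mathbb E(\bar g_j-2y)_+\le yK_j$. Summing and using $y\le\kappa$ gives the second claim. ∎

**Proof of Lemma 7.** Let $t_k=2^k\eta$, and let $J$ be the least index with $t_J\ge G$. Then $J+1\le2\ell$. Define
$$g_k=F_{t_k}-F_{2t_k}\quad(0\le k<J),\qquad g_J=F_{t_J}.$$
By Lemma 4, we have $0\le g_k\le F_{t_k}\le3B$ and $Pg_k\le3\ell t_k$. Also $F_{t_k}=\sum_{i\ge k}g_i$.

For $s\in[0,1]$, let $P^s$ be the product of the marginals $P_j^s=(1-s)P_j+sQ_j$. The functions $y_k(s)=P^sg_k$ are polynomials in $s$. Let $s^*\le1$ be maximal such that $|y_k(s)-y_k(0)|\le\eta$ for all $k$ and all $s\le s^*$. We will show that $s^*=1$.

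Fix $k$ and $s\in(0,s^*)$. Abbreviate $t=t_k$, $g=g_k$, $F=F_t$ and $y=y_k(s)$. By the definition of $s^*$ and (3),
$$y\le\kappa:=4\ell t,\qquad y\le P^sF\le3G+2\ell\eta\le\mu:=4G.$$
Let $\bar g_j$ and $\bar F_j$ be the functions on $[0,1]$ obtained by integrating out all attributes but the $j$th under $P^s$. Put $f_j=\bar g_j-y$. The product rule gives
$$y_k'(s)=\sum_j(Q_j-P_j)f_j.\tag{6}$$

*Slopes.* An average of positive functions with $\Lambda$-Lipschitz logarithms again has a $\Lambda$-Lipschitz logarithm. So Lemma 4 and $F_{2t}\le F_t$ give, almost everywhere,
$$|\bar F_j'|\le\frac{2L}{t}\bar F_j,\qquad|f_j'|\le\frac{3L}{t}\bar F_j.$$
Split $f_j$ according to the size of $\bar F_j$:
$$\zeta_j=\min\{1,(\bar F_j/\mu-2)_+\},\qquad f_j^{\rm lo}=(1-\zeta_j)f_j,\qquad f_j^{\rm hi}=\zeta_jf_j.$$
The derivative of $\zeta_j$ vanishes almost everywhere outside $\{2\mu<\bar F_j<3\mu\}$. On that set, $|\zeta_j'|\le6L/t$ and $|f_j|\le3\mu$. Also $1-\zeta_j$ vanishes where $\bar F_j\ge3\mu$. Therefore
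$$\operatorname{Lip}(f_j^{\rm lo})\le\frac{9L\mu+18L\mu}{t}=\frac{108LG}{t},\qquad\operatorname{Lip}(f_j^{\rm hi})\le\frac{9LB+18L\mu}{t}\le\frac{81LB}{t}.$$
The function $f_j$ is continuous and has mean zero under $P_j^s$. It therefore has a zero, and both pieces vanish there.

*Absolute means.* Lemma 6 applied to $g$ gives
$$\sum_jP_j^s|f_j^{\rm lo}|\le\kappa\sqrt{2m\ell}.$$
Lemma 6 applied to $F$, with $\mu$ as the bound on the mean, gives $\sum_jP_j^s\zeta_j\le\ell$. Since $|f_j^{\rm hi}|\le2\kappa\zeta_j+(\bar g_j-2\kappa)_+$, we get
$$\sum_jP_j^s|f_j^{\rm hi}|\le3\kappa\ell.$$

*Integration along the path.* We have $D_j+\hat D_j\le P_j^s/\min\{s,1-s\}$. Apply Lemma 5 to both pieces of each term in (6), and then Cauchy–Schwarz over $j$:
$$|y_k'(s)|\le\sqrt{\frac{8\lambda m}{n\min\{s,1-s\}}}\left(\sqrt{\frac{108LG}{t}\,\kappa\sqrt{2m\ell}}+\sqrt{\frac{243LB}{t}\,\kappa\ell}\right).$$
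Now $\kappa/t=4\ell$, $G\le9\sigma\sqrt\ell$ and $B\le\sigma\sqrt m$. Hence, for an absolute constant $C_0$,
$$|y_k'(s)|\le C_0\,\ell\sqrt{\frac{\lambda L\sigma m^{3/2}}{n\min\{s,1-s\}}}.$$
If the constant $C$ in the hypothesis is large enough, the integral of this bound over $[0,1]$ is at most $\eta/2$. Thus $|y_k(s^*)-y_k(0)|\le\eta/2$ for every $k$, and continuity forces $s^*=1$.

Summing over $k$ gives $QF_\eta\le PF_\eta+2\ell\eta$. By Lemma 4,
$$Qp_\eta\ge A-QF_\eta\ge Pp_0-2\ell\eta\ge\mathrm{OPT}(P)-2\eta-2\ell\eta.$$
By (5), the rebate costs at most $\ell\eta$. The claim follows because $\ell\ge2$. ∎

**Proof of Theorem 8.** By (3), we have $\eta=\varepsilon/(8\ell)$ and $\ell\le C\log(2B/\varepsilon)$. Since $\lambda$ grows logarithmically in $n$, the stated sample size meets the hypothesis of Lemma 7. Work on the event of Lemma 5.

By Lemma 3, some menu is prepared for $D$. Lemma 7 with $(P,Q)=(D,\hat D)$ then gives $\mathrm{OPT}(\hat D)\ge\mathrm{OPT}(D)-4\ell\eta$.

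Again by Lemma 3, the menu after step 3 of the algorithm is prepared for $\hat D$. Lemma 7 with $(P,Q)=(\hat D,D)$ shows that the output earns at least $\mathrm{OPT}(\hat D)-4\ell\eta$ under $D$. The total loss is at most $8\ell\eta=\varepsilon$. ∎

**Proof of Lemma 10.** Put $\beta=512\varepsilon/(a\sqrt m)$, so that $\beta\le1/8$. For $\theta\in[-1,1]^{m\times K}$, let $D_\theta$ be the product distribution with
$$\Pr\{x_j=(k,s)\}=\frac{1+\beta\theta_{jk}s/\sqrt m}{2K}.$$
Draw $\theta$ uniformly from $\{\pm1\}^{m\times K}$. Let $H=\{x:\Sigma(x)>0\}$.

Call $(p-\tau(o))/a$ the *reduced price* of an option. In units of $a$, utility is $b$ minus the reduced price. The payment is at most $\tau_0$ plus $a$ times the reduced price, with equality when $\tau(o)=\tau_0$.

*An upper bound for every menu.* For $x\in H$, let $\nu(x)\in[0,w(x)]$ be the value of $b(\bar x,\cdot)$ at the option chosen by $\bar x$. The reduced price of that option is at most $\nu(x)$. By B1, type $x$ can obtain utility at least $\nu(x)$ by taking it. So $x$ pays a reduced price of at most $2w(x)-\nu(x)$. Types with $\Sigma=0$ have $b=0$, and their reduced price is at most zero. The expected reduced price is therefore at most
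$$\sum_{x\in H}\Big[2w(x)D_\theta(x)+\nu(x)\big(D_\theta(\bar x)-D_\theta(x)\big)\Big].\tag{7}$$

*A menu that uses $\theta$.* Let $\psi$ denote clipping to $[-1,1]$, and define
$$U(x)=\frac1{\sqrt m}\sum_j\theta_{j,k_j}s_j,\qquad\nu_\theta(x)=\frac34w(x)-\frac{\sqrt m}{4}\,\psi\Big(\frac{\Sigma(x)}{\sqrt m}\Big)\psi(U(x)).$$
Then $w/2\le\nu_\theta\le w$. Both $w$ and $\nu_\theta$ are unchanged by $x\mapsto\bar x$. With respect to $d$, they are Lipschitz with constants $2$ and $5/2$.

Offer $o_0$ at reduced price zero. For each $x'\in H$ and each $q\in\{1,\nu_\theta(x')/w(x')\}$, offer the lottery that gives $o_{x'}$ with probability $q$ and $o_0$ otherwise, at reduced price $2qw(x')-\nu_\theta(x')$.

Consider a type $x$ and such an option, and write $d=d(x,x')$. We have $(w(x)-5d)_+\le(w(x')-3d)_+$ and $q\ge1/2$. If $x\in H$, her utility is at most
$$\nu_\theta(x')-2q\min\{3d,w(x')\}\le\max\{\nu_\theta(x')-3d,\,0\}\le\nu_\theta(x).$$
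She attains $\nu_\theta(x)$ at $x'=x$ and $q=1$. If $x\notin H$, her utility is at most $\nu_\theta(x')-qw(x')\le0$. When $\bar x\in H$, she attains zero at $x'=\bar x$ and $q=\nu_\theta(x)/w(x)$. So this menu achieves (7) with $\nu=\nu_\theta$.

Let $\nu$ now belong to the learner's menu. The learner loses at least $a\Delta$, where
$$\Delta=\sum_{x\in H}\big(\nu_\theta(x)-\nu(x)\big)\big(D_\theta(\bar x)-D_\theta(x)\big).$$

*The contribution of $\nu_\theta$.* For fixed $x$, the variables $\theta_{j,k_j}s_j$ are independent uniform signs. Both $z\psi(z)$ and $|\psi(z)|$ are at least $z^2-z^4/4$, and $\mathbb EU^4\le3$. Hence $\mathbb E[U\psi(U)]\ge1/4$. The same computation for the signs $s_j$ gives $\sum_{x\in H}w(x)\ge|\Omega|\sqrt m/8$.

Expanding the product gives $|\Omega|D_\theta(x)=1+\beta U+Z$, where $\mathbb EZ^2\le e^{\beta^2}-1-\beta^2\le\beta^4$. Using the symmetry $\theta\mapsto-\theta$, we obtain for $x\in H$
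$$\mathbb E\big[\nu_\theta(x)(D_\theta(\bar x)-D_\theta(x))\big]=\frac{w(x)}2\,\mathbb E[\psi(U)D_\theta(x)]\ge\frac{w(x)}{2|\Omega|}\Big(\frac\beta4-\beta^2\Big)\ge\frac{\beta w(x)}{16|\Omega|}.$$
The sum over $H$ is at least $\beta\sqrt m/128$.

*The contribution of $\nu$.* For every $\vartheta\in[-1,1]^{m\times K}$, the $\chi^2$ bound in each attribute gives $\mathrm{KL}(D_\vartheta\|D_0)\le\beta^2\|\vartheta\|_2^2/(mK)$. Therefore
$$\sum_{x\in H}|D_\vartheta(\bar x)-D_\vartheta(x)|\le\|D_\vartheta-D_0\|_1\le\beta\|\vartheta\|_2\sqrt{\frac2{mK}}.\tag{8}$$
The likelihood factorizes over the entries of $\theta$, so the posterior is a product. If $\bar\theta$ is its mean, then the posterior mean of $D_\theta$ is $D_{\bar\theta}$. Pinsker's inequality for each entry gives
$$\mathbb E\|\bar\theta\|_2^2\le2I(\theta;\text{sample})\le2n\beta^2.$$
The function $\nu$ takes values in $[0,\sqrt m]$ and depends only on the sample and the learner's coins. Conditioning on these and using (8),
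$$\mathbb E\sum_{x\in H}\nu(x)\big(D_\theta(\bar x)-D_\theta(x)\big)\le2\beta\sqrt m\sqrt{\frac{n\beta^2}{mK}}\le\frac{\beta\sqrt m}{256}.$$
The last step is the hypothesis on $n$.

We conclude that $\mathbb E\Delta\ge\beta\sqrt m/256$. By (8), $\Delta\le\beta\sqrt{2m}$ always. Hence $\Delta>\beta\sqrt m/512=\varepsilon/a$ with probability at least $1/(512\sqrt2)>10^{-3}$. The same is then true for some fixed $\theta$. ∎

**Proof of Theorem 11.** Set $K=\lceil L\sqrt m/\sigma\rceil$ and $a=L/(28K)$, so that $\sigma/56\le a\sqrt m\le\sigma/28$. Identify the $2K$ attribute values with distinct multiples of $1/(2K)$ in $[0,1]$. Take $\tau=\tau_0=0$, and let the outcomes be exactly those in B2. Then B1 holds by the definition of $h$.

Changing one attribute moves $\Sigma$ by at most two and $d$ by at most one. It therefore moves $v$ by at most $14a=L/(2K)\le1$. Also $v\le2a\sqrt m\le B$. So A1 and A2 hold on the grid, and $v$ extends to the cube. Lemma 10 applies for $\varepsilon\le2^{-18}\sigma$, and $Ka^2m^2\ge L\sigma m^{3/2}/56^2$. ∎

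**Proof of Theorem 12.** The upper bound is Theorem 8 applied to Example 2.

For the lower bound, put $K=\lfloor L/2\rfloor$, $r=2\lceil\log_2(2K)\rceil$ and $m_1=\lfloor m/(r+1)\rfloor\ge2$. Define $\Omega$, $w$ and $h$ with $m_1$ in place of $m$.

For each $j\in[m_1]$, create one *core* item carrying the attribute $x_j$, and $r$ *key* items with constant attributes. Any remaining items are worthless and are ignored. To each of the $2K$ values $z$ of $x_j$, assign a different set $T_j(z)$ consisting of $r/2$ of these keys. This is possible because $\binom r{r/2}\ge2^{r/2}$.

For a bundle $S$ whose set of core items is $I$, define
$$e(x,S)=2(m_1-|I|)+\#\{j\in I:T_j(x_j)\not\subseteq S\},$$
$$b(x,S)=h\Big(\sum_{j\in I}s_j,\ \min\{e(x,S),e(\bar x,S)\}\Big).$$
With $\tau_0=\lfloor m_1/2\rfloor$ and $a=1/(66(r+1))$, set
$$v(x,S)=\min\{|S|,\tau_0\}+a\,b(x,S).$$
This depends only on the attributes of items in $S$. If $|S|\le\tau_0$, then $b=0$. In particular, each item alone is worth one.

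*Monotonicity.* Adding a key cannot increase $e$. Adding a core item lowers $e$ by at least one and moves the first argument of $h$ by one. If $b$ was positive before this addition, that argument exceeded ten in absolute value. Its sign is then unchanged, and $b$ increases. So $v$ is monotone.

*The XOS property.* Removing one item changes $b$ by at most $2+20=22$. If $|S|>\tau_0$, it therefore lowers $v$ by at most
$$22a=\frac1{3(r+1)}\le\frac{\tau_0}{|S|}\le\frac{v(x,S)}{|S|}.$$
If $|S|\le\tau_0$, it lowers $v$ by exactly $v(x,S)/|S|$. Thus removing items never lowers the average value per item. For every nonempty $T$, it follows that
$$\frac{|S\cap T|}{|T|}\,v(x,T)\le v(x,S\cap T)\le v(x,S).$$
The left side is additive in $S$, and equality holds when $T=S$. Hence $v(x,\cdot)$ is XOS.

*Conditions B1 and B2.* The sum $\sum_{j\in I}s_j$ differs from $\Sigma(x)$ by at most $m_1-|I|$. When $b$ is positive, its absolute value exceeds $10(m_1-|I|)$, so it has the sign of $\Sigma(x)$. The penalty in $h$ is at least $10(m_1-|I|)$, so the positive-part factor of $h$ is at most $w(x)$. That factor is the same for $x$ and $\bar x$. This proves B1.

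For B2, let $o_0$ be any bundle of $\tau_0$ items. Let $o_{x'}$ consist of all core items and the sets $T_j(x'_j)$. Distinct key sets of equal size are not nested, so $e(x,o_{x'})=d_H(x,x')$.

Lemma 10 now applies for $\varepsilon\le2^{-12}a\sqrt{m_1}$, and gives
$$n>2^{-36}\,\frac{Ka^2m_1^2}{\varepsilon^2}\ge\frac{cLm^2}{\varepsilon^2\log^4L}.\qquad∎$$
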